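# Root-$n$ Evaluation and Control in Offline Contextual MDPs without Stationarity: A Sharp Cubic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A transition model of entropy $\Delta$ can be learned from a non-stationary log of length $n$ at Hellinger rate $\sqrt{\Delta/n}$, and plug-in cost estimates inherit this rate. We show that $\Delta$ can be removed from the leading term of the cost error. The logging rule may be unknown, deterministic and driven by past outcomes. No single step has to cover the target policy: it is enough that the log does so in aggregate, with some coefficient $C$. At effective horizon $H$, the cost can then be estimated at the optimal rate $\sqrt{CH/n}$ once $n$ exceeds $\Delta^3$, up to factors in $C$, $H$ and $\log n$. The same procedure gives confidence intervals and selects a near-optimal policy without knowing $C$. The exponent three is sharp. For some classes of entropy slightly above $n^{1/3}$ no estimator is root-$n$, although entropy $n^{1/2}$ is harmless under independent designs. The main tool is an online balancing theorem for arbitrary adapted sequences.

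## 1 Introduction

Historical logs of contextual Markov decision processes (MDPs) are rarely stationary. Treatment protocols and pricing rules are revised in response to outcomes, and different periods explore different contexts. Bhattacharyya, Chakrabarty and Banerjee (2026) approach such logs by fitting the transition density with a $T$-estimator and plugging it into the cost. Their cost bound grows with the size of the model, and they ask whether its dependence on the model parameters is optimal.

**Goal.** We determine when, without stationarity, a cost can be learned as accurately as if the model had a single unknown parameter.

**Our Approach.** We start from the set of models accepted by $T$-estimation and prune it with a few further tests for each policy. Each test is a weighted sum of Bellman residuals. Its weights make the log resemble the occupancy measure of the policy, and each weight is fixed before the corresponding transition is read.

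Two difficulties arise.

1. The weights are irrevocable, but coverage holds only at the end of the log. A region that is skipped may never return, and a region that is accepted may later be counted twice. Visit counts settle this in a small finite space. In general no point is visited twice, and the logging law cannot be estimated.
2. The occupancy measure is unknown. The transitions that reveal it may come after those that need weighting.

**Intuition.** For the first difficulty, minimax duality turns the unknown test function into a random one. Its posterior mean at each point is a martingale. Stopping these martingales at zero gives a nonnegative function, to which coverage applies because it has a short description. For the second, a little Gaussian noise makes the estimated occupancy measure almost independent of the log.

**Contributions.** Let $\Delta$ be the entropy of the model class, $H$ the effective horizon and $C$ the aggregate coverage coefficient.

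- **A leading term free of the model.** If $n\ge CH^5\Delta^3\log n$, the cost of a policy is estimated within $O(\sqrt{CH/n})$ (Theorem 1). For control, the leading term involves the size of the policy class only (Corollary 1).
- **Online balancing.** Any sequence that covers a distribution in aggregate can be reweighted online to match it on a given function class (Theorem 2).
- **A sharp threshold.** For $H=1$ and $C\le16$, root-$n$ estimation can be impossible as soon as $\Delta\gg n^{1/3}\log n$ (Theorem 3). Under independent designs it is possible up to $\Delta\asymp n^{1/2}$ (Proposition 1).

Section 2 reviews earlier work and Section 3 defines the procedure. Section 4 states the bounds for evaluation, Section 5 treats control, and Section 6 lists limitations. Complete proofs are in the appendices.

## 2 Background and Related Research

Estimation by robust pairwise tests was developed by Baraud (2011) and Baraud and Birgé (2018), among others. Sart (2014) applied it to Markov chains, and Bhattacharyya et al. (2026) to contextual MDPs. For general model classes, pessimistic planning over a confidence set has error proportional to $\sqrt{\Delta/n}$ (Uehara and Sun, 2022), also for adaptively collected data (Wang et al., 2024). Those results use a weaker notion of coverage, defined relative to the model class. We use a density ratio and remove $\Delta$ from the leading term.

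For finite state spaces, sharp bounds are known with independent samples (Li et al., 2024) and, in the contextual case, with a simulator (Pla et al., 2026). Madhow et al. (2023) treat adaptively collected tabular data through visit counts and leave larger classes of MDPs open.

When data come from a fixed distribution, balancing weights push model complexity into a lower-order term (Athey et al., 2018; Hirshberg and Wager, 2021; Li and Jiang, 2026). These weights look at the whole design, so under feedback they become correlated with the noise. Predictable weights avoid this for linear models (Deshpande et al., 2018) and for known propensities (Hadad et al., 2021). When coverage is measured only by the design matrix, adaptivity can cost a factor of the dimension even for one coordinate (Khamaru et al., 2021).

Our proofs borrow several ideas: minimax duality for sequential games (Abernethy et al., 2009), compression by multiplicative weights (Hardt and Rothblum, 2010), the sampling lemma of Gärtner and Welzl (2001), decoupling by added noise (Dwork et al., 2015), and the total variance bound of Azar et al. (2013). The lower bound correlates the logger with the model, as in Robins and Ritov (1997).

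**Open question.** Suppose an unknown adaptive logger covers a policy only in aggregate. Can its cost be estimated at a root-$n$ rate free of the model size, and how large may the model be? To our knowledge neither part had been answered for general model classes.

## 3 Problem Formulation

States, controls and contexts take values in standard Borel spaces $\chi,\mathbb I,\mathcal G$. Put $\mathcal Z=\chi\times\mathbb I\times\mathcal G$. A *log* is a sequence $(Z_t,Y_t)_{t\le n}$ with $n\ge3$, where $Z_t=(X_t,a_t,G_t)$ and $Y_t$ is the next state. Let $\mathcal F_t=\sigma(Z_1,Y_1,\dots,Y_{t-1},Z_t)$, with $\mathcal F_0$ trivial. We require only that
$$Y_t\mid\mathcal F_t\sim s(Z_t,\cdot)$$
for an unknown kernel $s$. A single trajectory has $X_{t+1}=Y_t$, and resets are allowed. The rule that generates the $Z_t$ is arbitrary and may depend on $s$. We write $\mu_t$ for the law of $Z_t$ given $\mathcal F_{t-1}$. It is never observed.

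Transition kernels have densities with respect to a fixed $\sigma$-finite measure. We write $p(u)=\int u\,dp$ and $fU(z)=\int U(z,y)f(z,dy)$. The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$, and for two kernels $h(f,g)$ is a function of $z$. It dominates total variation and satisfies
$$|p(u)-q(u)|\le 2h(p,q)\sqrt{p(u^2)}+h^2(p,q)\|u\|_\infty,\qquad q\le 2p+2(\sqrt p-\sqrt q)^2. \tag{3.1}$$
The letter $c$ and the symbol $\lesssim$ refer to universal constants.

### 3.1 Definitions

The user specifies an initial law $\rho$, a context law $\gamma$, a cost $L(z,y)\in[0,1]$ and a discount $\beta\in[0,1)$. Put $H=1/(1-\beta)$. At deployment, contexts are drawn independently from $\gamma$ and controls from a stationary policy $\pi(\cdot\mid x,g)$.

Under a kernel $f$, let $V_f(x)$ be the expectation of $(1-\beta)\sum_{t\ge0}\beta^tL(Z_t,Y_t)$ from state $x$. Let $d_f$ be the normalized discounted occupancy measure on $\mathcal Z$, started from $\rho$. Suppressing $\pi$ where possible, define
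$$J_f(\pi)=\rho(V_f),\qquad U_f(z,y)=(1-\beta)L(z,y)+\beta V_f(y)\in[0,1],$$
$$\Lambda_f=d_f\otimes f,\qquad D(f,g)=h(\Lambda_f,\Lambda_g).$$

**Definition 1.** The *aggregate coverage coefficient* and the *effective sample size* of $\pi$ are
$$C_\pi=\inf\Big\{C\ge1:\ d_s\le \frac Cn\sum_{t=1}^n\mu_t\Big\},\qquad n_\pi=\frac n{C_\pi}.$$

The coefficient is random, unknown and possibly infinite. As an example, take $H=1$, draw states and contexts from $\rho\otimes\gamma$, and let the logger use one of two controls in the first half of the log and the other in the second half. Then $C_\pi\le2$ for every policy, although no step is randomized.

**The procedure.** Fix a finite class of kernels $\mathcal S$, a finite class of policies $\Pi$ and $\xi\ge1$. Put
$$\Delta=\log|\mathcal S|+\log|\Pi|+\xi+\log n,\qquad \varepsilon_0=\frac1{H\sqrt n}.$$
With the test of Baraud and Birgé (2018) and the convention $0/0=0$, let
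$$T(f,g)=\sum_{t=1}^n\frac{\sqrt g-\sqrt f}{\sqrt g+\sqrt f}(Z_t,Y_t),\qquad \mathcal C=\Big\{f\in\mathcal S:\max_{g\in\mathcal S}T(f,g)\le18\Delta\Big\}.$$
Let $\hat s$ be the first element of $\mathcal C$ in a fixed order, which also breaks all ties below.

A *level* is a pair $(\pi,j)$ with $j\ge0$ and $m:=2^{-j}n\ge H^5\Delta^2$. For a large universal constant $c_0$, its parameters are
$$\xi_j=\xi+\log|\Pi|+2\log(j+1),\qquad r=\sqrt{\Delta/m},\qquad b=\sqrt{H\xi_j/m},$$
$$\tau=c_0Hr,\qquad \eta=5\tau\sqrt\Delta,\qquad \varepsilon^2=r\sqrt{\log n}+\eta^2,\qquad\lambda=\varepsilon/r.$$
The level is *open* if $\mathcal C$ is nonempty and has $D$-diameter at most $\tau$. At each open level we do the following.

1. **Anchor.** Draw a standard Gaussian vector $\zeta$ in the span of $\{\sqrt{\Lambda_f}:f\in\mathcal S\}$. Let $\tilde f\in\mathcal S$ minimize $\|\sqrt{\Lambda_f}-\sqrt{\Lambda_{\hat s}}-\tau\zeta\|_2$. Put $U=U_{\tilde f}$ and $\sigma_f^2=f(U^2)-(fU)^2$.
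2. **Weights.** Let $\mathcal D$ consist of the constant $1/4$, the functions $\sigma_f^2$, and the functions $\lambda(f-g)U$ clipped to $[-1/4,1/4]$, for $f,g\in\mathcal S$. Take weights $w_t\in[0,8/m]$ from Theorem 2 below, with target $d_{\tilde f}$, class $\mathcal D$ and parameters $(m/2,\,2\xi_j,\,8\eta^2)$.
3. **Test.** Put $S(f)=\sum_tw_t\big(U(Z_t,Y_t)-fU(Z_t)\big)$. The kernel $f$ passes if
$$|S(f)|\le\sum_tw_t\big(2b\,\sigma_f^2(Z_t)+3\varepsilon_0\big)+\frac{16\xi_j}{bm}. \tag{3.2}$$

Finally, $\mathcal C_\pi$ is the set of $f\in\mathcal C$ that pass at every open level of $\pi$.

## 4 Theoretical Results

We make one assumption, which allows $\mathcal S$ to be a net of an infinite class.

**Assumption 1.** Some $s_*\in\mathcal S$ satisfies $\sup_z h(s,s_*)(z)\le\varepsilon_0$.

### 4.1 Risk Bound for the Cost

**Theorem 1.** Under Assumption 1, for every log, the following hold with probability at least $1-9e^{-\xi}$, simultaneously for all $\pi\in\Pi$.

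(i) $s_*\in\mathcal C_\pi$ and $|J_{s_*}(\pi)-J_s(\pi)|\le n^{-1/2}$.

(ii) If $n_\pi\ge2H^5\Delta^2$, every $f\in\mathcal C_\pi$ satisfies
$$|J_f(\pi)-J_s(\pi)|\lesssim\sqrt{\frac{H\,(\xi+\log|\Pi|+\log\log4C_\pi)}{n_\pi}}+H\Big(\frac{\Delta}{n_\pi}\Big)^{3/4}(\log n)^{1/4}+\frac{H^3\Delta^{3/2}}{n_\pi}.$$
If $n_\pi\ge H^5\Delta^3\log n$, the first term dominates.

By (i), the range of $J_f(\pi)$ over $\mathcal C_\pi$, widened by $n^{-1/2}$, is a confidence interval. It is valid whether or not the log covers $\pi$. Coverage affects only its length.

The theorem rests on the following result, which does not involve MDPs.

**Theorem 2 (online balancing).** Let $\nu$ be a probability measure on $\mathcal Z$ and $\mathcal D$ a finite class of measurable functions $\mathcal Z\to[-1/4,1/4]$. Fix parameters $(m,\xi,\kappa)$ with $1\le m\le n$, $\xi\ge1$ and $\kappa\ge0$, and put
$$\theta=\sqrt{\frac{(\xi+\log2|\mathcal D|)\log n}{m}}.$$
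There are measurable rules $w_t=w_t(Z_1,\dots,Z_t)\in[0,4/m]$ with the following property. For every log, outside an event of probability at most $e^{-\xi}$, the coverage condition
$$\Big(\nu-\frac1m\sum_t\mu_t\Big)_+(\mathcal Z)\le\kappa \tag{4.1}$$
implies
$$\Big|\sum_tw_t\delta(Z_t)-\nu(\delta)\Big|\le5\nu(\delta^2)+\kappa+c\,\theta\qquad\text{for all }\delta\in\mathcal D.$$

*Proof sketch for Theorem 2.* **Step I.** By duality we may assume that $\delta$ is random, with a known joint law with the log. The best rule accepts $Z_t$ when the posterior mean of $\delta(Z_t)$ is positive.

**Step II.** At each point $x$, stop the posterior mean of $\delta(x)$ when it reaches zero. The terminal value $\varphi(x)$ is nonnegative and has expectation at least $\mathbb E\delta(x)$. Its conditional expectations never exceed the positive part of the posterior mean. It therefore suffices to show that the log covers $\varphi$.

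**Step III.** The function $\varphi$ depends on the whole log and could avoid the sample. We track the posterior by multiplicative weights and describe a surrogate for $\varphi$ with $O(\theta m)$ bits. A union bound then applies. ∎

### 4.2 Examples

**Example 1 (parametric kernels).** Let the kernel depend on $p$ bounded parameters and be Hellinger–Lipschitz in them, uniformly in $z$. A net has $\log|\mathcal S|=O(p\log(pHn))$. For fixed $H$ and $C_\pi$, the error is $O(n^{-1/2})$, with no factor of $p$, up to $p\approx n^{1/3}$ (ignoring logarithms).

**Example 2 (smooth kernels).** Let $\sqrt s$ lie in a Hölder ball of order $\sigma$ on $[0,1]^k$. A net has $\log|\mathcal S|=O((H\sqrt n)^{k/\sigma})$. For fixed $H$ and $C_\pi$, costs are root-$n$ estimable when $\sigma>3k/2$, although the density is not.

### 4.3 Optimality of the Risk Bound

The order $\sqrt{H/n_\pi}$ is optimal, by a standard two-point argument. Take a state of cost one that is left for a costless absorbing state with probability $(1\pm\epsilon)/(2H)$. The two costs differ by order $\epsilon$, while $m$ visits to that state give divergence $O(m\epsilon^2/H)$.

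Our second main result is that the cubic sample size is also necessary.

**Theorem 3.** There is a universal $c$ such that, for all $A\ge2$ and $n\ge cA^{50}$, the following holds. There are a contextual MDP with $H=1$, a policy $\pi$, and a class $\mathcal S$ with
$$\log|\mathcal S|\le c\,A^{14}\,n^{1/3}\log n,$$
such that for every estimator $\hat J$ there are $s\in\mathcal S$ and a log with $C_\pi\le16$ almost surely for which
$$\mathbb P\Big(|\hat J-J_s(\pi)|\ge\frac{A}{c\sqrt n}\Big)\ge\frac14.$$

Thus the worst-case error is $O(n^{-1/2})$ when $\Delta\lesssim(n/\log n)^{1/3}$, and it is not when $\Delta/(n^{1/3}\log n)\to\infty$. Taking $A$ to be a small power of $n$ gives a polynomial loss.

*Proof sketch for Theorem 3.* Contexts form about $M$ grids of size $M\times M$, so $n\approx M^3$. Each grid hides one row and one column, so $\Delta\approx M\log M$. The logger covers some cells in a sparse first pass, mostly without landing on them. Later it omits a set of these cells, chosen from the true model under one hypothesis and from the noise under the other. The two logs have nearly the same law, but the costs differ. ∎

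The loss is caused by dependence, and drift alone does not produce it. The next statement is the balancing argument of Athey et al. (2018) and Hirshberg and Wager (2021), in our notation.

**Proposition 1.** Let $H=1$ and $s\in\mathcal S$. Suppose the $Z_t$ are independent and, given all of them, the $Y_t$ are independent with laws $s(Z_t,\cdot)$. Given $m\le n_\pi$, some estimator has error $\lesssim\sqrt{\xi/m}+\Delta/m$ with probability at least $1-ce^{-\xi}$.

## 5 Optimal Control Determination

Select the policy with the smallest pessimistic cost,
$$\hat\pi\in\operatorname*{argmin}_{\pi\in\Pi}\ \max_{f\in\mathcal C_\pi}J_f(\pi).$$

**Corollary 1.** On the event of Theorem 1, every $\pi\in\Pi$ with $n\ge C_\pi H^5\Delta^3\log n$ satisfies
$$J_s(\hat\pi)\le J_s(\pi)+c\sqrt{\frac{C_\pi H\,(\xi+\log|\Pi|+\log\log4C_\pi)}{n}}.$$

*Proof.* By Theorem 1(i) and the definition of $\hat\pi$, we have $J_s(\hat\pi)\le n^{-1/2}+\max_{f\in\mathcal C_\pi}J_f(\pi)$. Now apply Theorem 1(ii). ∎

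Only the comparator needs to be covered. The gain over bounds of order $\sqrt{\Delta/n}$ is largest when a rich model is used to choose among simple policies.

## 6 Conclusions

Aggregate coverage is enough to estimate costs at the parametric rate, with a constant that does not depend on the model. The price of an arbitrary log appears in the sample size at which this rate begins. It is cubic in the model entropy, whereas quadratic suffices for independent designs.

**Limitations and future outlooks.** The weights come from a minimax argument, and we give no efficient algorithm for them. The threshold is sharp in its dependence on $\Delta$, up to logarithms and in the worst case over classes. Particular classes, such as that of Example 2, may do better. We have not optimized the factor $H^5$ or determined the exact rate beyond the threshold. The logger in Theorem 3 depends on $s$, and we do not know whether this is needed.

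## A Proofs

Symbols introduced in a subsection are local to it. Lemmas 1–3 are in Appendix B. We will use the following fact. If $\varphi_t:\mathcal Z\to[0,1]$ is determined by $\mathcal F_{t-1}$, then $e^{-x}\le1-x/2$ on $[0,1]$ gives
$$\mathbb E\exp\Big(\sum_t\big[\tfrac12\mu_t(\varphi_t)-\varphi_t(Z_t)\big]\Big)\le1. \tag{A.1}$$

### A.1 Proof of Theorem 2

Assume $\theta<1$, since otherwise $w=0$ works. Put $\Delta_0=\xi+\log2|\mathcal D|$, so that $\Delta_0\log n=\theta^2m$ and $\theta\ge1/m$.

Replace $\mathcal D$ by $\mathcal D\cup(-\mathcal D)$. Round each function toward zero to a multiple of $1/n$. This changes each imbalance by at most $5\theta$ and does not increase $\nu(\delta^2)$. Then identify points at which all the functions agree, which preserves (4.1). So we may take $\mathcal Z$ finite. Write $z=(z_1,\dots,z_n)$ for the resulting sequence.

**Step I: duality.** Consider the laws of $(z,\delta)$ on $\mathcal Z^n\times\mathcal D$ whose first marginal is $\mathbb P(z\in\cdot\mid E)$, for some log and some event $E$ with $\mathbb P(E)\ge e^{-\xi}$ on which (4.1) holds. Let $\mathcal Q$ be their convex hull. If it is empty there is nothing to prove. Put
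$$\Gamma(w,Q)=\mathbb E_Q\Big[\nu(\delta)-5\nu(\delta^2)-\sum_tw_t\delta(z_t)\Big].$$
We will show that $\min_w\Gamma(w,Q)\le\kappa+c\theta$ for each $Q\in\mathcal Q$. By continuity this extends to the closure of $\mathcal Q$. The rules $w$ form a finite-dimensional cube, and $\Gamma$ is affine in each argument. The minimax theorem then gives one rule with $\Gamma\le\kappa+c\theta$ on all of $\mathcal Q$.

This rule proves the theorem. If its failure event had probability at least $e^{-\xi}$, we could condition on that event and let $\delta$ be a violating function of the appropriate sign. This would give $\Gamma>\kappa+c\theta$.

**Step II: what coverage gives.** Let $\varphi_\omega:\mathcal Z\to[0,1]$ be a countable family of functions, with numbers $\operatorname{len}(\omega)$ satisfying $\sum_\omega e^{-\operatorname{len}(\omega)}\le1$. Let $N_t\subset\mathcal Z$ depend on $z_1,\dots,z_{t-1}$, and put $N=\bigcup_tN_t$. Then every $Q\in\mathcal Q$ satisfies
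$$\mathbb E_Q\sup_\omega\Big\{\frac m2\big(\nu(\varphi_\omega)-\nu(N)-\kappa\big)-\sum_t\varphi_\omega(z_t)\mathbf 1\{z_t\notin N_t\}-\operatorname{len}(\omega)\Big\}\le\xi. \tag{A.2}$$
Indeed, (4.1) implies $\sum_t\mu_t(\varphi_\omega\mathbf 1_{N_t^c})\ge m(\nu(\varphi_\omega)-\nu(N)-\kappa)$. If $\Xi$ denotes the supremum, summing (A.1) over $\omega$ gives $\mathbb E[e^\Xi\mathbf 1_E]\le1$. Jensen's inequality yields $\mathbb E[\Xi\mid E]\le\xi$, and this bound passes to mixtures.

**Step III: stopped posterior means.** Fix $Q\in\mathcal Q$. We realize $(z,\delta)\sim Q$ from a Brownian motion on $[0,n+1]$. Generate $z_t$ from $z_{<t}$ and the $t$-th unit increment, and generate $\delta$ from $z$ and the last increment. Martingales in the augmented Brownian filtration $(\mathcal B_u)$ are continuous. At an integer $t\le n$, the law of $\delta$ given $\mathcal B_t$ is its law given $z_{\le t}$.

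Define the random functions
$$\alpha=1-e^{-\delta},\qquad\psi=\log(2-e^{-\alpha})-2\theta.$$
On $[-1/2,1/2]$, both $1-e^{-x}$ and $\log(1+x)$ lie between $x-x^2$ and $x$. Also $|\alpha|\le1.2|\delta|$ and $|1-e^{-\alpha}|\le1.4|\delta|$. Hence
$$\delta-5\delta^2-2\theta\le\psi\le\alpha.$$
Let $A_u(x)=\mathbb E[\alpha(x)\mid\mathcal B_u]$ and $A'_u(x)=\mathbb E[\psi(x)\mid\mathcal B_u]$, and put
$$\varphi^+(x)=\alpha(x)\mathbf 1\{\min_uA_u(x)>0\},\qquad\varphi^-(x)=\psi(x)\mathbf 1\{\min_uA'_u(x)>0\}.$$
Both take values in $[0,1]$. By continuity and optional stopping at the first nonpositive value,
$$\mathbb E[\varphi^+(x)\mid\mathcal B_u]\le A_u(x)_+,\qquad\mathbb E\varphi^-(x)=A'_0(x)_+\ge\mathbb E\psi(x). \tag{A.3}$$

**Step IV: compression.** We construct a function with a short description that lies between $\varphi^-$ and $\varphi^+$ on most of $\mathcal Z$.

Take a pool of $n^3$ points of $\mathcal Z$. For a distribution $p$ on $\mathcal D$, call $x$ *dead for $p$* if $\mathbb E_{\delta\sim p}e^{-\alpha(x)}\ge1-\theta$. Say that $x$ *contradicts $p$ at time $u$* in either of two cases:

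- (a) $x$ is not dead for $p$, and $A_u(x)\le0$;
- (b) $x$ is dead for $p$, and $A'_u(x)\ge0$.

Start with $p_0$ uniform and $\tau_0=0$. Let $\tau_{i+1}$ be the first time in $[\tau_i,n+1]$ at which a pool point contradicts $p_i$, or $\infty$ if there is none. The conditions are closed, so this stopping time is attained when finite. Select the smallest contradicting pool point $x$ in a fixed order on $\mathcal Z$. Set $p_{i+1}\propto p_ie^{-\alpha(x)}$ in case (a), and $p_{i+1}\propto p_i(2-e^{-\alpha(x)})$ in case (b).

Given $\mathcal B_{\tau_{i+1}}$, the expected increase of $\log p_i(\delta)$ at this update is at least
$$-A_{\tau_{i+1}}(x)-\log(1-\theta)\ge\theta\quad\text{in case (a)},$$
$$A'_{\tau_{i+1}}(x)+2\theta-\log(1+\theta)\ge\theta\quad\text{in case (b)}.$$
Since $\log p_0(\delta)\ge-\Delta_0$ and $\log p_i(\delta)\le0$, the number $k$ of updates satisfies $\mathbb Ek\le\Delta_0/\theta\le n$. This holds for every pool.

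Call $i\le k$ *active* if $\tau_i<\tau_{i+1}$. The active intervals $[\tau_i,\tau_{i+1})$ cover $[0,n+1]$. Define
$$\varphi(x)=\alpha(x)_+\,\mathbf 1\{x\text{ is not dead for }p_i\text{ for any active }i\}.$$
Let $B$ be the set of points that contradict some $p_i$ at some time in $[\tau_i,\tau_{i+1})$. It contains no pool point. Suppose $x\notin B$. If $A_u(x)\le0$ for some $u$, then $x$ is dead for an active $p_i$. If $A'_u(x)>0$ for all $u$, then it is dead for none. Therefore
$$\varphi^--\mathbf 1_B\le\varphi\le\varphi^++\mathbf 1_B. \tag{A.4}$$

Now draw the pool, and one extra point, independently from $\nu$. If the run on the enlarged pool never selects the extra point, the two runs coincide and that point is outside $B$. So an extra point in $B$ differs from all the other pool points and is selected in the enlarged run. That run selects at most one such point per update. By exchangeability,
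$$\mathbb E\nu(B)\le \frac n{n^3+1}\le n^{-2}.$$
Fix a deterministic pool for which $\mathbb E\nu(B)\le n^{-2}$.

Let $\omega$ record $\delta$, the pool point and case of each update, and which indices are active. It determines $\varphi=\varphi_\omega$. There are at most $e^{\Delta_0}(4n^3)^k$ records with $k$ updates. So
$$\operatorname{len}(\omega)=\Delta_0+(k+1)\log(8n^3)$$
is admissible in Step II, and $\mathbb E\operatorname{len}(\omega)\lesssim\theta m$.

**Step V: the best response.** Let $\mathbb E_t$ denote expectation given $z_{\le t}$. Let $I_t$ be the Kullback–Leibler divergence of the law of $\omega$ given $z_{\le t}$ from its law given $z_{<t}$. By the chain rule, $\sum_t\mathbb EI_t$ is at most the entropy of $\omega$, and hence at most $\mathbb E\operatorname{len}(\omega)$.

Put $N_t=\{x:\mathbb P(x\in B\mid z_{<t})>1/n\}$. Doob's maximal inequality gives $\mathbb E\nu(N)\le n\,\mathbb E\nu(B)\le1/n$.

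For bounded $F(\omega)$, the Donsker–Varadhan inequality reads $\mathbb E_tF\le I_t+\log\mathbb E_{t-1}e^F$. Taking $F=\varphi(x)$ and $F=-\delta(x)$ gives, for every $x$,
$$\mathbb E_t\varphi(x)\le I_t+2\mathbb E_{t-1}\varphi(x),\qquad A_{t-1}(x)\le-\log\mathbb E_{t-1}e^{-\delta(x)}\le\mathbb E_t\delta(x)+I_t.$$
For $x\notin N_t$, (A.3) and (A.4) give $\mathbb E_{t-1}\varphi(x)\le A_{t-1}(x)_++1/n$. Hence
$$\mathbb E_t\varphi(x)\le2\big(\mathbb E_t\delta(x)\big)_++3I_t+2/n.$$

Choose $w_t=(4/m)\mathbf 1\{\mathbb E_t\delta(z_t)>0\}$. Apply the last display at $x=z_t$ and insert it in (A.2):
$$\mathbb E\nu(\varphi)\le\kappa+\frac1n+\mathbb E\sum_tw_t\delta(z_t)+\frac2m\big(4\,\mathbb E\operatorname{len}(\omega)+2+\xi\big).$$
On the other hand, (A.3) and (A.4) give
$$\mathbb E\nu(\varphi)\ge\mathbb E[\nu(\delta)-5\nu(\delta^2)]-2\theta-n^{-2}.$$
Together these give $\Gamma(w,Q)\le\kappa+c\theta$. ∎

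### A.2 Proof of Theorem 1

A subscript $*$ refers to $s_*$. At every level, $\log|\mathcal S|+\xi_j\le2\Delta$ and $b\le1$. We work on the event of Lemma 1, so $s_*\in\mathcal C$.

**Step I: a deterministic anchor.** Fix a level and replace $\tilde f$ by a fixed $g\in\mathcal S$. Then $w_t$ is $\mathcal F_t$-measurable. Put $e_t=U(Z_t,Y_t)-sU(Z_t)$ and $v=bm/8$. Since $vw_t\le b\le1$,
$$\mathbb E[\exp(\pm vw_te_t)\mid\mathcal F_t]\le\exp\big(vb\,w_t\sigma_s^2(Z_t)\big).$$
So with probability at least $1-2e^{-2\xi_j}$,
$$\Big|\sum_tw_te_t\Big|\le b\sum_tw_t\sigma_s^2(Z_t)+\frac{16\xi_j}{bm}.$$
By (3.1), $\sigma_s^2\le2\sigma_*^2+2\varepsilon_0^2$. Also $|(s-s_*)U|\le\varepsilon_0$. Hence $s_*$ passes (3.2) on this event.

Let $\mathrm{Bad}(g)$ be the event that $s_*$ fails the test or that the exceptional event of Theorem 2 occurs. We have shown that $\mathbb P(\mathrm{Bad}(g))\le3e^{-2\xi_j}$.

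**Step II: the random anchor.** Let $f^\circ$ be the anchor obtained with $s_*$ in place of $\hat s$. It is independent of the log.

If the level is open and $s_*\in\mathcal C$, then $D(\hat s,s_*)\le\tau$. The likelihood ratio of the two Gaussian vectors defining $\tilde f$ and $f^\circ$ then has second moment at most $e$. By Cauchy–Schwarz given the log, followed by Jensen's inequality,
$$\mathbb P\big(\mathrm{Bad}(\tilde f),\ \text{level open},\ s_*\in\mathcal C\big)\le\sqrt{e\,\mathbb P(\mathrm{Bad}(f^\circ))}\le3e^{-\xi_j}.$$

The definition of $\tilde f$ gives $D^2(\tilde f,\hat s)\le2\tau\langle\zeta,\sqrt{\Lambda_{\tilde f}}-\sqrt{\Lambda_{\hat s}}\rangle$. A Gaussian union bound over $\mathcal S$ shows that $D(\tilde f,\hat s)\le4\tau\sqrt\Delta$, except with probability $e^{-\xi_j}$. In that case $D(\tilde f,s_*)\le\eta$.

Summed over levels, these failure probabilities total at most $7e^{-\xi}$. We exclude them from now on. Then $s_*\in\mathcal C_\pi$ for all $\pi$. Lemma 2(a) gives $|J_s-J_*|\le H\varepsilon_0$, which proves (i).

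**Step III: the covered level is open.** Suppose $n_\pi\ge2H^5\Delta^2$, and take $j=\lceil\log_2C_\pi\rceil$. Then $n_\pi/2\le m\le n_\pi$, so $(\pi,j)$ is a level and $m\,d_s\le\sum_t\mu_t$. Lemma 2(b) gives $h(d_s,d_*)\le2/\sqrt n$. By Lemma 1 and (3.1), all $f\in\mathcal C$ satisfy
$$d_*\big(h^2(s_*,f)\big)\lesssim r^2,\qquad\frac1m\sum_th^2(s_*,f)(Z_t)\lesssim r^2. \tag{A.5}$$
The constants here do not involve $c_0$. Lemma 2(b) gives $D(s_*,f)\lesssim Hr$, so the level is open if $c_0$ is large enough. Since $m\ge H^5\Delta^2$ and $\Delta\ge\log n$, we also have
$$r^2+\varepsilon^2+H^2\eta^2\lesssim1/H. \tag{A.6}$$

Next, $h(d_{\tilde f},d_*)\le\eta$ and $h(d_{\tilde f},d_s)\le2\eta$. By (3.1),
$$\Big(d_{\tilde f}-\frac2m\sum_t\mu_t\Big)_+(\mathcal Z)\le8\eta^2.$$
So the conclusion of Theorem 2 holds. Using (3.1) to replace $d_{\tilde f}$ by $d_*$,
$$\Big|\sum_tw_tu(Z_t)-d_*(u)\Big|\lesssim d_*(u^2)+\varepsilon^2\qquad\text{for all }u\in\mathcal D. \tag{A.7}$$

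**Step IV: surviving models have the right cost.** Let $f\in\mathcal C_\pi$. By (3.1), (A.5), (A.6) and Lemma 2(c,d),
$$d_*(\sigma_f^2)\lesssim r^2+d_*(\sigma_*^2)\lesssim r^2+1/H+\Lambda_*\big((U-U_*)^2\big)\lesssim1/H.$$
Now (A.7) gives $\sum_tw_t\sigma_f^2(Z_t)\lesssim1/H$ and $\sum_tw_t\lesssim1$. The same holds for $s_*$.

Put $\delta=(s_*-f)U$, so that $|\delta|\le h(s_*,f)$. Both kernels pass (3.2), and therefore
$$\Big|\sum_tw_t\delta(Z_t)\Big|=|S(f)-S(s_*)|\lesssim\frac bH+\varepsilon_0+\frac{\xi_j}{bm}\lesssim\sqrt{\frac{\xi_j}{Hm}}.$$
Clipping changes $\lambda\delta$ by at most $\lambda^2\delta^2$. By (A.5), both $d_*(\delta^2)$ and $\sum_tw_t\delta^2(Z_t)$ are $\lesssim r^2$. Applying (A.7) to the clipped function gives
$$\Big|\sum_tw_t\delta(Z_t)-d_*(\delta)\Big|\lesssim\lambda r^2+\varepsilon^2/\lambda=2r\varepsilon.$$

By Lemma 2(a),
$$J_*-J_f=H\,d_*(\delta)+H\,d_*\big((s_*-f)(U_f-U)\big).$$
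The measures $\Lambda_*$ and $d_*\otimes f$ are at Hellinger distance $\lesssim r$. Lemma 2(c) gives $\|U_f-U\|_{L^2(\Lambda_*)}\lesssim H\eta$. So by (3.1) the second term is $\lesssim H^2r\eta$ in absolute value. Altogether,
$$|J_*-J_f|\lesssim\sqrt{\frac{H\xi_j}m}+Hr\varepsilon+H^2r\eta\lesssim\sqrt{\frac{H\xi_j}m}+Hr^{3/2}(\log n)^{1/4}+H^3r^2\sqrt\Delta.$$
With (i), this is the bound in (ii). When $n_\pi\ge H^5\Delta^3\log n$, each of its last two terms is at most $\sqrt{H/n_\pi}$. ∎

### A.3 Proof of Theorem 3

**Parameters.** Put $q=A^{-2}$, $p=q^2$ and $\kappa=qp^2=A^{-10}$. For a large universal $c_1$, let
$$M=\lceil c_1(n\kappa^2)^{1/3}\rceil,\qquad G=\Big\lfloor \frac n{4M^2}\Big\rfloor,$$
$$b=\sqrt{\kappa/M},\qquad a=\frac b{2(M-1)},\qquad b'=(1-p)Ma.$$
Note that $b'\le Ma\le b$. The condition $n\ge cA^{50}$ ensures that $M$ is large, $M\ge1/\kappa$ and $G\ge1$. In particular $n\le8GM^2$.

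**Spaces and cost.** The state space is $\mathbb R$, there is one control, $\beta=0$, and every step starts from state $0$. The contexts are the cells of $G$ grids of size $M\times M$, together with finitely many auxiliary symbols. The law $\gamma$ is uniform on the cells. At a cell the next state is $N(\vartheta,1)$, with a mean $\vartheta$ depending on the cell. At an auxiliary symbol it is $N(0,1)$. The cost is $L=\mathbf 1\{y>0\}$.

**Transition kernels.** Each grid has a hidden row $I$ and a hidden column $V$. Under the two hypotheses the means are
$$\vartheta_+(i,j)=a-b'\mathbf 1\{i=I\}-b\mathbf 1\{j=V\},\qquad\vartheta_-(i,j)=-b\mathbf 1\{j=V\}.$$
The sign is common to all grids. Let $\mathcal S$ contain all these kernels. Then
$$\log|\mathcal S|\le\log2+2G\log M\lesssim A^{40/3}n^{1/3}\log n.$$

By symmetry the cost takes one value $J_\pm$ under each hypothesis. The averages of $\vartheta_+$ and $\vartheta_-$ differ by $pa$. The averages of $|\vartheta_\pm|^3$ are $\lesssim b^3/M\lesssim pa/M$. Expanding the normal distribution function at zero gives
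$$J_+-J_-\ge pa/3\gtrsim\frac{p}{\sqrt{\kappa n}}=\frac A{\sqrt n}. \tag{A.8}$$

**The logger.** Grids are treated one after another, independently. In each grid, draw independently:

- a uniform row $I$, and a uniform ordered pair $(V,V')$ of distinct columns;
- a set $P$ containing each cell independently with probability $q$;
- a set $R_0$ containing each row independently with probability $p$.

A *pass* has one step for each cell, in a fixed order. At that step the logger visits either the cell or a blank symbol. An *announcement* is one step at an auxiliary symbol that encodes a message. The schedule is as follows.

1. In pass 1, visit the cells of $P$.
2. Under $+$, put $I'=I$. Under $-$, draw $I'$ from the posterior law that $I$ has under $+$, given $V$, $P$ and the responses of pass 1. Announce $R=R_0\setminus\{I'\}$.
3. In pass 2, visit all cells in rows outside $R$.
4. Form *adjusted* responses by subtracting $a-b'\mathbf 1\{i=I'\}$ from those of pass 1 and leaving those of pass 2 unchanged. Let $\ell_j$ be the likelihood ratio of mean $-b$ to mean $0$ for the adjusted responses in column $j$. Under $+$, put $W=V'$. Under $-$, put $W=V'$ with probability $\ell_V/(\ell_V+\ell_{V'})$, and $W=V$ otherwise. Announce $W$.
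5. In pass 3, visit all cells in rows of $R$, except those in column $W$.

This uses $3M^2+2\le4M^2$ steps per grid. The remaining steps are blank.

**Coverage.** We show that this process is a mixture of logs with $C_\pi\le16$.

Let $x_i\in\{0,1\}^2$ record whether $(i,V)$ and $(i,V')$ belong to $P$. Each value $x$ satisfies $p\,\mathbb P(x_i=x)\le p\le\mathbb P(x_i=x)$. We can therefore enlarge $R_0$ to a set $F$, independently over rows and with probabilities depending only on $x_i$, so that
$$\mathbb P(i\in F,\ x_i=x)=p\qquad\text{for all four values of }x.$$
Given $i\in F$, the two coordinates of $x_i$ are independent fair bits.

Condition on $(I,V,V',F)$ in every grid. This fixes a kernel $s\in\mathcal S$ and defines a log for it. In this log, consider the conditional probability that a cell is visited at its step.

- For a cell in a row outside $R$, it is one in pass 2.
- For a cell in a row of $R$ and outside columns $V,V'$, it is one in pass 3.
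- For any other cell, it is $1/2$ in pass 1, because $R\subset F$.

So $\sum_t\mu_t$ gives each cell mass at least $1/2$, while $d_s$ gives it mass $1/(GM^2)\le8/n$. Thus $C_\pi\le16$.

**Indistinguishability.** Let $\mathbb P_\pm$ be the laws of the observations from one grid, with the hidden variables integrated out. We claim that
$$h^2(\mathbb P_+,\mathbb P_-)\lesssim\kappa^2/M. \tag{A.9}$$
We pass through two intermediate laws.

- $\mathbb P_1$ is $\mathbb P_+$ with mean $\vartheta_-$ in pass 2.
- $\mathbb P_2$ is $\mathbb P_+$ with mean $\vartheta_-$ in passes 2 and 3, and with $W$ drawn as under $-$.

In each comparison we condition on variables that have the same law on both sides, and average the conditional values of $h^2$. We also use $h^2(N(u,\mathrm{Id}),N(v,\mathrm{Id}))\le|u-v|^2$.

*From $\mathbb P_+$ to $\mathbb P_1$.* Condition on $(V,V',P,R)$ and remove the column effect. Then $I$ is uniform on the $K=M-|R|$ rows outside $R$. The rows in $R$ are independent of the others and have the same law on both sides.

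Apply Lemma 3 to the rows outside $R$. Each law is within squared distance $O(\kappa^2/K)$ of a Gaussian law with mean $a-b'/K$ in pass 1. In pass 2 the Gaussian mean is $a-b'/K$ for $\mathbb P_+$ and $0$ for $\mathbb P_1$. The squared distance between these two Gaussian laws is at most
$$KM(a-b'/K)^2=Ma^2\,\frac{(K-(1-p)M)^2}K.$$
Here $K-1$ is binomial with parameters $M-1$ and $1-p$, so $\mathbb E[1/K]\le1/((1-p)M)$. Expanding the square, the last fraction has expectation at most $\mathbb EK-(1-p)M=p$. Since $Ma^2\le\kappa/M^2\le\kappa^2/M$, we obtain $h^2(\mathbb P_+,\mathbb P_1)\lesssim\kappa^2/M$.

*From $\mathbb P_1$ to $\mathbb P_2$.* Condition on $(I,P,R)$ and use the adjusted responses. On both sides $W$ is uniform: this is clear for $\mathbb P_1$, and for $\mathbb P_2$ it holds because the density below integrates to one. Condition also on $W=w$, and put $N=M-1$.

Let $\mathbb G$ be the Gaussian law with mean zero in column $w$ and, in the other columns, mean $-b/N$ in passes 1 and 2 and mean $-b/(2N)$ in pass 3. Under $\mathbb P_1$, the column $V$ is uniform among those other than $w$, and $a-b/N=-b/(2N)$. Lemma 3 gives $h^2(\mathbb P_1,\mathbb G)\lesssim\kappa^2/M$.

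For $\mathbb P_2$, let $k_j$ be the likelihood ratio of mean $-b$ to mean $0$ for column $j$ in pass 3. Sum over the cases $(V,V')=(j,w)$ and $(w,j)$. With respect to a uniform $W$ and standard Gaussian responses, the density is
$$\frac1N\sum_{j\ne w}\frac{\ell_j(\ell_jk_j+\ell_w)}{\ell_j+\ell_w}=1+\frac1N\sum_{j\ne w}\Big(-by_j-\frac b2y'_j+e_j\Big).$$
Here $y_j$ is the sum of the adjusted responses in column $j$ over passes 1 and 2, $y_j'$ is the sum over pass 3, and
$$e_j=(\ell_j-1+by_j)+\tfrac12(k_j-1+by'_j)+(k_j-1)\Big(\frac{\ell_j^2}{\ell_j+\ell_w}-\frac12\Big).$$

Under the standard Gaussian law and given column $w$, the $e_j$ are independent and centered. The partial derivatives of $x^2/(x+y)$ are bounded by one in absolute value, so the last factor is at most $|\ell_j-1|+|\ell_w-1|$ in absolute value. Each column has at most $2M$ responses and $Mb^2=\kappa$. Hence $\ell_j$, $\ell_w$ and $k_j$ are independent with variances $\lesssim\kappa$, and $\mathbb Ee_j^2\lesssim\kappa^2$. Lemma 3 gives $h^2(\mathbb P_2,\mathbb G)\lesssim\kappa^2/M$.

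*From $\mathbb P_2$ to $\mathbb P_-$.* Condition on $(V,V',P)$. Given the responses of pass 1, the row $I'$ has the same law on both sides by construction, and so does everything that follows. It remains to compare pass 1.

Remove the column effect. Under $\mathbb P_-$ the responses are standard Gaussian. By Lemma 3, their law under $\mathbb P_2$ is within squared distance $O(\kappa^2/M)$ of the Gaussian law with constant mean $a-b'/M=pa$. Finally,
$$\mathbb E|P|\,(pa)^2=qM^2p^2a^2\le qp^2b^2=\kappa^2/M.$$
This proves (A.9).

**Final calculations.** Squared Hellinger distance is subadditive over independent grids. The two laws of the whole log are therefore at squared distance $\lesssim G\kappa^2/M\le c_1^{-3}$. For large $c_1$, their total variation distance is at most $1/2$.

Under one of the two hypotheses, any estimator then errs by at least $(J_+-J_-)/2$ with probability at least $1/4$. The same is true for some value of the variables $(I,V,V',F)$. With (A.8), this proves the theorem. ∎

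### A.4 Proof of Proposition 1

Assume $\Delta\le m$, since otherwise the claim is trivial. As $H=1$, the measure $\nu=d_s$ is known. Let $\mathcal D=\{1\}\cup\{(f-g)L:f,g\in\mathcal S\}$. Using only the $Z_t$, choose $w\in[0,1/m]^n$ to minimize
$$\max_{u\in\mathcal D}\Big\{\Big|\sum_tw_tu(Z_t)-\nu(u)\Big|-\nu(u^2)\Big\}.$$
The weights $(d\nu/d\sum_i\mu_i)(Z_t)$ are feasible. With them, each sum has mean $\nu(u)$ and variance at most $\nu(u^2)/m$. By Bernstein's inequality, the minimum is $\lesssim\Delta/m$ with probability at least $1-e^{-\xi}$. In particular $\sum_tw_t\lesssim1$.

Put $\hat J=\nu(\hat sL)+\sum_tw_t\big(L(Z_t,Y_t)-\hat sL(Z_t)\big)$ and $\delta=(s-\hat s)L$. Then
$$\hat J-J_s=\sum_tw_t\big(L(Z_t,Y_t)-sL(Z_t)\big)+\Big(\sum_tw_t\delta(Z_t)-\nu(\delta)\Big).$$
Since $\sum_tw_t^2\lesssim1/m$, Hoeffding's inequality given the design bounds the first term by $c\sqrt{\xi/m}$. Lemma 1 gives $\nu(\delta^2)\lesssim\Delta/m$, so the second term is $\lesssim\Delta/m$. ∎

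## B Proofs of Auxiliary Results

The first two lemmas are standard in substance. We prove them in the form used above.

**Lemma 1.** Under Assumption 1, with probability at least $1-2e^{-\xi}$, we have $s_*\in\mathcal C$, and every $f\in\mathcal C$ satisfies
$$\sum_th^2(s,f)(Z_t)\lesssim\Delta,\qquad\sum_t\mu_t\big(h^2(s,f)\big)\lesssim\Delta.$$

*Proof.* Fix $z$ and $g$. Put $x=h(s,s_*)$, $y=h(s,g)$, $v=(\sqrt g+\sqrt{s_*})/2$ and $u=(\sqrt g-\sqrt{s_*})/(2v)$. Then $|u|\le1$ and $\int v^2u=0$. Expanding $s=(v+(\sqrt s-v))^2$ gives
$$s(u)=\int(\sqrt s-v)^2u+\frac{x^2-y^2}2\le\frac{(x+y)^2}4+\frac{x^2-y^2}2\le\frac54x^2-\frac18y^2.$$
By the parallelogram law, $s(u^2)\le2\|\sqrt s-v\|_2^2+2\|vu\|_2^2=x^2+y^2$. Hence
$$s(e^{u/16})\le\exp\big((21x^2-y^2)/256\big).$$
Since $n\varepsilon_0^2\le1$, Markov's inequality and a union bound give, with probability at least $1-e^{-\xi}$,
$$T(s_*,g)\le18\Delta-\frac1{16}\sum_th^2(s,g)(Z_t)\qquad\text{for all }g\in\mathcal S.$$
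So $s_*\in\mathcal C$. For $f\in\mathcal C$ we have $T(s_*,f)=-T(f,s_*)\ge-18\Delta$, which gives the first bound. The second follows from (A.1) with $\varphi_t=h^2(s,f)/2$ and another union bound. ∎

**Lemma 2.** Fix a policy and two kernels $f,g$. Put $\bar h^2=d_f(h^2(f,g))$.

(a) $J_f-J_g=H\,d_f((f-g)U_g)$.

(b) $h(d_f,d_g)\le D(f,g)\le2H\bar h$, and $\bar h\le2D(f,g)$.

(c) $\|U_f-U_g\|_{L^2(\Lambda_f)}\le4H\,D(f,g)$.

(d) $d_f\big(f(U_f^2)-(fU_f)^2\big)\le1/H$.

*Proof.* Let $K$ be the kernel that attaches a context and a control to a state. Let $q_f$ be the next-state marginal of $\Lambda_f$, and put $p_f=(1-\beta)\rho+\beta q_f$. Then
$$d_f=p_fK,\qquad V_f=KfU_f,\qquad J_f=\Lambda_f(L).$$

(a) We have $d_f(fU_g)=(1-\beta)J_f+\beta q_f(V_g)$ and $d_f(gU_g)=p_f(V_g)=(1-\beta)J_g+\beta q_f(V_g)$. Subtract.

(b) Joint convexity of $h^2$ and data processing give $h(d_f,d_g)\le\sqrt\beta\,D(f,g)$. The triangle inequality through $d_f\otimes g$ gives $|D(f,g)-\bar h|\le h(d_f,d_g)$. Now use $1-\sqrt\beta\ge1/(2H)$.

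(c) The difference $v=V_f-V_g$ satisfies $v=K[(f-g)U_g+\beta fv]$. Since $\beta q_f\le p_f$,
$$\|v\|_{L^2(p_f)}\le\bar h+\beta\|v\|_{L^2(q_f)}\le\bar h+\sqrt\beta\,\|v\|_{L^2(p_f)}.$$
So $\|U_f-U_g\|_{L^2(\Lambda_f)}=\beta\|v\|_{L^2(q_f)}\le2H\bar h$. Apply (b).

(d) By convexity, $\Lambda_f(U_f^2)\le1-\beta+\beta q_f(V_f^2)$. By Jensen's inequality, $d_f((fU_f)^2)\ge p_f(V_f^2)\ge\beta q_f(V_f^2)$. Subtract. ∎

**Lemma 3.** Let $\kappa\le1$, and let $y_1,\dots,y_N$ be disjoint blocks of coordinates of a standard Gaussian vector. Suppose a probability measure $\mathbb P$ has density
$$F=1+\frac1N\sum_{j=1}^N\big(\langle v_j,y_j\rangle+e_j\big)$$
with respect to its law, where $|v_j|^2\lesssim\kappa$ and the $e_j$ are orthogonal with $\mathbb Ee_j^2\lesssim\kappa^2$. Let $\mathbb G$ be the Gaussian law in which every block $j$ is shifted by $v_j/N$. Then $h^2(\mathbb P,\mathbb G)\lesssim\kappa^2/N$.

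In particular, this holds when $\mathbb P$ shifts one uniformly chosen block $j$ by $v_j$. It also holds after a common translation of both laws.

*Proof.* The variable $S=N^{-1}\sum_j\langle v_j,y_j\rangle$ is centered normal with variance $\sigma^2\lesssim\kappa/N$. The density of $\mathbb G$ is $F_0=e^{S-\sigma^2/2}$, and
$$\mathbb E(F_0-1-S)^2=e^{\sigma^2}-1-\sigma^2\lesssim\sigma^4.$$
By orthogonality, $\mathbb E(F-F_0)^2\lesssim\kappa^2/N$.

On $\{S\ge-1\}$ we have $(\sqrt F-\sqrt{F_0})^2\le(F-F_0)^2/F_0\lesssim(F-F_0)^2$. On the complement, $(\sqrt F-\sqrt{F_0})^2\le|F-F_0|\le(F-F_0)^2+1$. The complement has probability at most $\mathbb ES^4=3\sigma^4$. This proves the bound.

In the special case, $e_j=\exp(\langle v_j,y_j\rangle-|v_j|^2/2)-1-\langle v_j,y_j\rangle$. These variables are independent and centered, with second moments $e^{|v_j|^2}-1-|v_j|^2\lesssim\kappa^2$. Hellinger distance is invariant under translation. ∎
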